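# Divergence of a linearized nonlinear preconditioned primal-dual method, and its convergence in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the explicit primal-dual iteration obtained by linearizing the dual step generated by a nonlinear preconditioner. Its convergence was left open by Zhang, Wang and Zhang. We treat the Euclidean version with constant stepsizes, for convex-concave couplings with Lipschitz gradient. For every choice of stepsizes, we construct a problem on $\ell^2\times\ell^2$ with a unique saddle point on which the iterates tend to infinity. When the normalized stepsize $\kappa$ is below an absolute constant, the example is sharp up to the constants in the exponents: the worst-case growth of the iterates is $k^{\Theta(\kappa)}$, and the worst-case residual is $k^{-1/2+\Theta(\kappa)}$. For the same stepsizes, the method converges on every solvable finite-dimensional problem, although it may first move away from the solution by a factor exponential in the dimension. The counterexample extends to semi-anchored gradient descent ascent with any fixed number of inner steps.

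## 1 Introduction

We are concerned with the saddle-point problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ f(x)+\phi(x,y)-g(y),\tag{1.1}$$
where $\mathcal X,\mathcal Y$ are real Hilbert spaces, $f,g$ are proper, l.s.c. and convex, and $\phi$ is convex-concave with $L$-Lipschitz gradient.

For $\phi(x,y)=\langle Kx,y\rangle$, the method of Chambolle and Pock [2] is a proximal point method with a linear preconditioner [3]. For general $\phi$, the corresponding preconditioner is the nonlinear map
$$M=\operatorname{diag}(\tau^{-1}I,\sigma^{-1}I)-\nabla\phi .\tag{1.2}$$
It was studied by Valkonen [6] and by Lee and Kim [7], and it belongs to the second family of preconditioners of Zhang, Wang and Zhang [1]. The resulting dual step contains $2\nabla_y\phi(x_{k+1},y_{k+1})$ and is therefore implicit. To obtain a practical method, [6] adds inertia and [7] runs an inner loop. In [1] it is proposed to linearize $\phi(x_{k+1},\cdot)$ at $y_k$ instead. With Euclidean kernels and no additional off-diagonal operator, this gives
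$$\begin{cases}x_{k+1}=\operatorname{prox}_{\tau f}\big(x_k-\tau\nabla_x\phi(x_k,y_k)\big),\\ y_{k+1}=\operatorname{prox}_{\sigma g}\big(y_k+\sigma[\,2\nabla_y\phi(x_{k+1},y_k)-\nabla_y\phi(x_k,y_k)\,]\big).\end{cases}\tag{1.3}$$
In the notation of [1], we have taken $N_1=\tau^{-1}I$, $N_2-2\delta\nabla h=\sigma^{-1}I$ and $Q=0$. The theorems of [1] concern a different preconditioner combined with a projection step, and we do not use them. The convergence of the linearized update is listed there as future work.

Two cases of (1.3) are understood. If $\phi(x,y)=F(x)+\langle Kx,y\rangle-G(y)$, it is the Condat–Vũ method [4, 5], which converges weakly for small stepsizes. If $\phi$ is affine in $y$, the linearization is exact [6, Remark 1]. Existing explicit methods for general couplings use other updates [8, 9, 10]. Do small stepsizes make (1.3) converge for every smooth convex-concave coupling? We show that the answer depends on the dimension.

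**Contributions.** In the second and third items, $\tau=\sigma$, the number $\kappa=\tau L$ is below an absolute constant, and a saddle point $u^*$ exists. We write $u_k=(x_k,y_k)$.

- For all $\tau,\sigma,L>0$, we construct an unconstrained problem on $\ell^2\times\ell^2$ with a unique saddle point on which $\|u_k\|\to\infty$ at a polynomial rate (Theorem 3.1). We do the same for the method of [7] with any fixed number of inner steps (Theorem 5.1).
- In every Hilbert space, $\|u_k-u^*\|=O(k^{C\kappa})$ and the last-iterate residual is $O(k^{-1/2+C\kappa})$ (Theorem 4.1). The example attains both bounds with a smaller constant in place of $C$.
- In dimension $d<\infty$, the iterates converge to a saddle point (Theorem 4.2). For large $d$, the worst value of $\sup_k\|u_k-u^*\|/\|u_0-u^*\|$ lies between $e^{c\kappa d}$ and $Ce^{C\sqrt\kappa d}$.

**Organization.** Section 2 writes (1.3) as an inexact preconditioned step. Section 3 constructs the counterexample, and Section 4 gives the upper bounds. Section 5 discusses related algorithms, and Section 6 concludes. The proofs are collected in the Appendices.

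## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are absolute in all proofs, except that of Theorem 5.1.

### 2.1 The operators

For $u=(x,y)$, let
$$Pu=\big(\partial f(x)+\nabla_x\phi(u)\big)\times\big(\partial g(y)-\nabla_y\phi(u)\big).$$
This operator is maximally monotone, and its zeros are the saddle points of (1.1). The *residual* at $u$ is $\operatorname{dist}(0,Pu)$.

We write $D_F(z',z)=F(z')-F(z)-\langle\nabla F(z),z'-z\rangle$. If $\nabla F$ is $\kappa$-Lipschitz, we have the standard inequalities
$$\|\nabla F(z')-\nabla F(z)\|^2\le2\kappa D_F(z',z)\ \text{ if $F$ is convex},\qquad \|\nabla F\|^2\le 2\kappa F\ \text{ if }F\ge0.\tag{2.1}$$
We also use the interpolation theorem of Taylor, Hendrickx and Glineur.

**Lemma 2.1** ([11]). *Let $|\cdot|$ be an inner-product norm on a finite-dimensional space, with dual norm $|\cdot|_*$. Suppose that finitely many triples $(z_i,g_i,H_i)$ satisfy*
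$$H_j-H_i-\langle g_i,z_j-z_i\rangle\ge\tfrac12|g_j-g_i|_*^2\quad\text{for all }i,j.$$
*Then there is a differentiable convex function $H$ such that $\frac12|\cdot|^2-H$ is convex, $H(z_i)=H_i$ and $\nabla H(z_i)=g_i$.*

### 2.2 The reformulation of (1.3)

The substitution $x=\sqrt\tau\,\tilde x$, $y=\sqrt\sigma\,\tilde y$ makes both stepsizes equal to $1$. The new coupling has an $L\max\{\tau,\sigma\}$-Lipschitz gradient. Conversely, a $\kappa$-Lipschitz gradient in the new variables gives a $\kappa/\min\{\tau,\sigma\}$-Lipschitz gradient in the old ones. We therefore adopt the following normalization.

**Assumption 2.1.** *The functions $f,g$ are proper, l.s.c. and convex, $\phi$ is convex-concave with $\kappa$-Lipschitz gradient, $\operatorname{zer}P\ne\emptyset$, and $\tau=\sigma=1$.*

Let $h=\frac12\|\cdot\|^2-\phi$, so that $M=\nabla h$. Define the step and the linearization error by
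$$U_k=(X_k,Y_k)=u_{k+1}-u_k,\qquad r_k=\nabla_y\phi(x_{k+1},y_k)-\nabla_y\phi(x_{k+1},y_{k+1}).$$
The optimality conditions of (1.3) give
$$v_k:=Mu_k-Mu_{k+1}+(0,2r_k)\in Pu_{k+1},\qquad \|v_k+U_k\|\le3\kappa\|U_k\|.\tag{2.2}$$
For $u^*=(x^*,y^*)\in\operatorname{zer}P$, put $V_k=D_h(u^*,u_k)$ and $\pi_k=\langle v_k,u_{k+1}-u^*\rangle\ge0$. The three-point identity, used as in [6, 7], yields
$$V_{k+1}+D_h(u_{k+1},u_k)+\pi_k=V_k+2\langle r_k,y_{k+1}-y^*\rangle.\tag{2.3}$$
The last term is absent for the implicit method. The next section shows that it can outweigh the two dissipative terms indefinitely.

## 3 The counterexample

We first prescribe a growing trajectory and then find a coupling that generates it. The trajectory consists of many rotations, all pushed outwards by a weak force. The fast rotations are damped one after another, while the slow ones grow by more than is lost. The push will come from an *inward* dual gradient that is present at $(x_k,y_k)$ and absent at $(x_{k+1},y_k)$, so that (1.3) reverses its sign.

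### 3.1 The trajectory

Let $p>0$ be smaller than a sufficiently small absolute constant, and let $n\ge5$ satisfy $2^{-3n}\le p$. Take $\mathcal X=\mathcal Y=\mathbb C^{n+1}$, regarded as a real Euclidean space, and set
$$\omega_j=2^{-j}\ \ (3n\le j\le4n),\qquad K=\operatorname{diag}(\omega_j),\qquad m_0=2^{6n},\qquad m_1=2^{8n}.$$
For every frequency $\omega=\omega_j$ and every real $t\in[m_0,m_1]$,
$$\omega\le p,\qquad \omega t\ge1,\qquad \omega^3t^2\ge1.\tag{3.1}$$
Moreover, for each such $t$, some frequency satisfies $1\le t\omega^2\le4$.

In the coordinate with frequency $\omega$, consider
$$x_{t+1}=x_t-\omega y_t-\omega^2x_t,\qquad y_{t+1}=y_t+\varsigma\big[\omega(2x_{t+1}-x_t)-\omega^2y_t+F_t\big].\tag{3.2}$$
In this section $\varsigma=1$. For use in Section 5, Lemmas 3.1–3.3 allow any real $\varsigma=1+O(\omega^2)$. The characteristic polynomial of (3.2) is
$$(z-1+\omega^2)(z-1+\varsigma\omega^2)+\varsigma\omega^2(2z-1).$$
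Its roots are $\zeta$ and $\bar\zeta$, where $\zeta=1-2\omega^2+\mathrm i\omega+O(\omega^3)$. Thus
$$\zeta=e^{-\nu+\mathrm i\vartheta},\qquad \omega^2\le\nu\le2\omega^2,\qquad \vartheta=\omega+O(\omega^3).$$
We prescribe
$$x_t=\omega^p\zeta^t\alpha(t),\qquad \alpha(t)=t^p+\mathrm i\,\frac{p(p+1)}{2\omega}\,t^{p-1},\tag{3.3}$$
and define $y_t$ and $F_t$ by the two equations in (3.2). The second term of $\alpha$ is a phase correction of WKB type, which makes $F_t$ almost parallel to $y_t$. Put $\varepsilon_t=2p/t$.

**Lemma 3.1.** *In each coordinate, for $t\in[m_0,m_1]$:*

*(i) $x_t=\omega^p\zeta^tt^pe^{\xi(t)}$ and $y_t=-\mathrm i\,\omega^p\zeta^tt^pe^{\eta(t)}$, where $|\xi^{(s)}(t)|+|\eta^{(s)}(t)|\le Cp\,t^{-s}$ for $s=0,1,2$.*

*(ii) $F_t=\varepsilon_ty_t+e_t$, where $|e_t|\le C\varepsilon_t\omega|y_t|$.*

From now on $x_t,y_t,F_t,e_t$ denote the vectors with these coordinates. Define
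$$A(t)=\|y_t\|^2,\qquad S(t)=\|Ky_t\|^2,\qquad \lambda_t=-\varepsilon_t\frac{A'(t)}{S'(t)},\qquad \psi_t=-\frac12\int_t^{m_1}\lambda_sS'(s)\,ds.\tag{3.4}$$

**Lemma 3.2.** *Let $w\in\{x,y\}$ and $t\in[m_0,m_1]$, and let $m_0\le k<l\le m_1$ be integers. Then:*

*(i) $ct^p\le\|w_t\|^2\le Ct^p/p$, and $\|K^sw_t\|^2\asymp t^{p-s}$ for $s=1,2,3$.*

*(ii) $|A'(t)|\le Ct^{p-1}$, $-S'(t)\asymp t^{p-2}$, $|\lambda_t|\le Cp$, $|\lambda_t'|\le Cp/t$ and $|\psi_t|\le Cp\,t^{p-1}$.*

*(iii) $\|K(w_l-w_k)\|^2\ge c\,k^{p-1}\max\big\{1/k,\ \min\{1,(l-k)^2/k^2\}\big\}$.*

*(iv) $\langle y_k,y_l-y_k\rangle\le Ck^p$.*

### 3.2 The coupling

We attach a vector $G$ and a number $\psi$ to the origin and to each point at which the method evaluates a gradient. The *data* $(z,G,\psi)$ are $(0,0,0)$ and, for each integer *index* $k\in[m_0,m_1)$,
$$\big((x_k,y_k),\ F_k+2\lambda_kK^2y_k,\ \psi_k\big),\qquad \big((x_{k+1},y_k),\ \lambda_kK^2y_k,\ \psi_k\big).\tag{3.5}$$
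The terms containing $\lambda_k$ cancel in the dual update. Their purpose is to make the data compatible with convexity. We write $K(x,y)=(Kx,Ky)$.

**Lemma 3.3.** *Let $(z,G,\psi)$ and $(z',G',\psi')$ be two data, with $z=(x,y)$ and $z'=(x',y')$, and let $D=\|K(z'-z)\|$. Then*
$$\psi-\psi'+\langle G,y'-y\rangle\le C\sqrt p\,D^2,\qquad \|G-G'\|^2\le Cp\,D^2.$$

**Lemma 3.4.** *Let $\kappa\in(0,1]$ and $p=c_0\kappa$, where $c_0$ is a sufficiently small absolute constant. There is a strictly convex-concave function $\phi$ with $\kappa$-Lipschitz gradient and $\phi(0)=0$ such that, for every datum,*
$$\nabla_x\phi(z)=Ky+K^2x,\qquad \nabla_y\phi(z)=Kx-K^2y-G.\tag{3.6}$$

### 3.3 Divergence

Substituting (3.5) and (3.6) into (1.3) with $f=g=0$ gives exactly (3.2). The method therefore follows the prescribed trajectory, and a direct sum over $n$ gives our main result.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. For every $\kappa\in(0,1]$, there are problems satisfying Assumption 2.1, with $f=g=0$ and $\operatorname{zer}P=\{0\}$, and starting points $u_0\ne0$, of both of the following kinds.*

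*(i) For each sufficiently large $d$ (depending on $\kappa$), a problem with $\dim(\mathcal X\times\mathcal Y)\le d$ on which (1.3) satisfies*
$$\sup_k\|u_k\|\ge e^{c\kappa d}\|u_0\|.$$

*(ii) A problem on $\ell^2\times\ell^2$ on which (1.3) satisfies, for all sufficiently large $k$,*
$$\|u_k\|\ge k^{c\kappa},\qquad \|Pu_k\|\ge k^{-1/2+c\kappa}.$$

**Remark 3.1.** For arbitrary $\tau,\sigma,L>0$, apply the theorem with $\kappa=\min\{1,\tau L,\sigma L\}$ and undo the scaling. Thus no constant stepsizes guarantee even a weakly convergent subsequence. Since the residual bound holds for all large $k$, the rate $O(k^{-1/2})$ also fails for the best iterate.

## 4 Convergence

We now show how far the behavior in Section 3 can go. The functions $f$ and $g$ are again arbitrary as in Assumption 2.1.

### 4.1 Sublinear convergence of the residual

In the bilinear case, the length of the step in the preconditioner metric is nonincreasing; see [7, Section 4.3]. This property has an analogue for (1.3). Define
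$$W_k=\tfrac12\|U_k\|^2-D_{\phi(\cdot,y_k)}(x_{k+1},x_k)-\big\langle\nabla_y\phi(x_{k+1},y_k)-\nabla_y\phi(x_k,y_k),\,Y_k\big\rangle .$$

**Lemma 4.1.** *Suppose that Assumption 2.1 holds with $\kappa\le1/144$. Then $\big|W_k-\frac12\|U_k\|^2\big|\le\kappa\|U_k\|^2$ and*
$$W_{k+1}+\frac14\|U_{k+1}-U_k\|^2+\frac1{4\kappa}\|r_k\|^2\le W_k.\tag{4.1}$$

Every linearization error in (2.3) therefore forces a decrease of $W_k$.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds with $\kappa\le1/144$. For every $u^*\in\operatorname{zer}P$ and $N\ge1$, the iterates of (1.3) satisfy*
$$\|u_N-u^*\|\le CN^{36\kappa}\|u_0-u^*\|,\qquad \operatorname{dist}(0,Pu_N)\le CN^{-1/2+36\kappa}\|u_0-u^*\|.$$

By Theorem 3.1(ii), the term $36\kappa$ has the correct order in both exponents.

### 4.2 Convergence in finite dimensions

The counterexample uses new coordinates for each time scale. This turns out to be unavoidable: large steps on widely separated time scales satisfy an approximate orthogonality relation, and the dimension limits their number.

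**Theorem 4.2.** *There is an absolute constant $\kappa_0>0$ such that the following holds. Suppose that Assumption 2.1 holds with $\kappa\le\kappa_0$, and that $d=\dim(\mathcal X\times\mathcal Y)<\infty$. Then the iterates of (1.3) converge to a saddle point, and for every $u^*\in\operatorname{zer}P$,*
$$\sup_k\|u_k-u^*\|\le Ce^{C\sqrt\kappa\,d}\|u_0-u^*\|.$$

By Theorem 3.1(i), the exponential dependence on $d$ is necessary for every fixed $\kappa$.

## 5 Connections to existing algorithms

The semi-anchored multi-step gradient descent ascent method [7] approximates the implicit dual step by $J$ inner steps. For $f=g=0$, its primal step is that of (1.3), and its dual step has the form
$$y^0=y_k,\qquad y^{i+1}=q\,y^i+(1-q)\Big(y_k+\sigma\big[2\nabla_y\phi(x_{k+1},y^i)-\nabla_y\phi(x_k,y_k)\big]\Big),\qquad y_{k+1}=y^J,\tag{5.1}$$
where $q\in(0,1)$ is determined by the inner stepsize. Lee and Kim reach squared residual $\epsilon$ with $O(\epsilon^{-1}\log\epsilon^{-1})$ gradient steps, the logarithm being the cost of the inner loop. This cost cannot be removed by fixing $J$ if the bound is to be independent of the dimension.

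**Theorem 5.1.** *Fix an integer $J\ge1$, $q\in(0,1)$ and $\tau,\sigma,L>0$. There are $\beta>0$, a convex-concave $\phi$ on $\ell^2\times\ell^2$ with $L$-Lipschitz gradient and unique saddle point $0$, and a starting point such that the method with $f=g=0$ and dual step (5.1) satisfies*
$$\|u_k\|\ge k^\beta,\qquad\|Pu_k\|\ge k^{-1/2+\beta}\qquad\text{for all sufficiently large }k.$$

**Remark 5.1.** After a shift of indices, the constant-parameter Euclidean method of Hamedani and Aybat [8] is (1.3) with $\nabla_y\phi(x_k,y_k)$ replaced by $\nabla_y\phi(x_k,y_{k-1})$. For small stepsizes, that method has a dimension-free bound on its iterates. Theorem 3.1 shows that this single index matters. Our examples make no claim about the update $\nabla_y\phi(2x_{k+1}-x_k,y_k)$ of [9].

## 6 Conclusions

On solvable smooth convex-concave problems, the Euclidean linearized iteration of [1] with small constant stepsizes always drives the residual to zero. Its iterates converge in finite dimensions, possibly after an exponentially large excursion, and can tend to infinity in Hilbert space.

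We have not determined the best constants in the exponents, the largest admissible stepsize, or the correct order between $\kappa d$ and $\sqrt\kappa\,d$ in the excursion bound. The upper bounds do not cover non-Euclidean kernels or $Q\ne0$.

## Appendices

Throughout, $\Delta$ denotes the forward difference with step one.

**Proof of Lemma 3.1.** Eliminating $y$ from (3.2) and inserting (3.3) gives
$$y_t=-\omega^{p-1}\zeta^t\big[(\zeta-1+\omega^2)\alpha+\zeta\Delta\alpha\big],\qquad F_t=-\varsigma^{-1}\omega^{p-1}\zeta^{t+1}\big[\zeta\Delta^2\alpha+(\zeta-\bar\zeta)\Delta\alpha\big].$$
By Taylor's formula and (3.1),
$$\Delta\alpha=pt^{p-1}+\mathrm i\frac{p(p^2-1)}{2\omega}t^{p-2}+O(pt^{p-2}),\qquad \Delta^2\alpha=p(p-1)t^{p-2}+O(pt^{p-3}/\omega).$$
Both $\zeta-1+\omega^2$ and $(\zeta-\bar\zeta)/2$ equal $\mathrm i\omega(1+O(\omega))$. Using $1/t\le\omega$ and $1/(\omega t)^2\le\omega$, we obtain
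$$y_t=-\omega^p\zeta^t\Big[\mathrm it^p+\frac{p(1-p)}{2\omega}t^{p-1}+O(\omega t^p)\Big],$$
$$F_t=-\omega^p\zeta^t\Big[2\mathrm ip\,t^{p-1}+\frac{p^2(1-p)}{\omega}t^{p-2}+O(p\omega t^{p-1})\Big].$$
The explicit terms in the second bracket are $2p/t$ times those in the first. This proves (ii).

By the exact formulas, the functions $x_t/(\omega^p\zeta^tt^p)$ and $y_t/(-\mathrm i\omega^p\zeta^tt^p)$ extend analytically to the disc of radius $t/2$ about $t$. There they equal $1+O(\omega+p/(\omega t))=1+O(p)$. Cauchy's estimates for their logarithms give (i). ∎

**Proof of Lemma 3.2.** By Lemma 3.1, each coordinate satisfies
$$|w_t|=(1+O(p))\,\omega^pt^pe^{-\nu t},\qquad (\log w_t)'=-\nu+\mathrm i\vartheta+O(p/t),\qquad(\log w_t)''=O(p/t^2).\tag{A.1}$$
We record two coordinatewise consequences for later use:
$$|w_{k+1}-w_k|\asymp\omega|w_k|,\qquad \big|\operatorname{Re}\big(\bar w_k(w_{k+1}-w_k)\big)\big|\le C(\omega^2+p/k)|w_k|^2.\tag{A.2}$$

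(i) We have $\|K^sw_t\|^2\asymp t^{2p}\sum_j\omega_j^{2s+2p}e^{-2\nu_jt}$. A frequency with $1\le t\omega^2\le4$ gives the lower bounds. In the sum, the frequencies with $t\omega^2>1$ contribute $O(t^{-s-p})$. The others contribute at most $t^{-s-p}/(1-4^{-s-p})$. This gives the upper bounds for $s=0,1,2,3$.

(ii) The squared modulus $a(t)$ of a coordinate of $y_t$ satisfies
$$a'=(-2\nu+O(p/t))a,\qquad |a''|\le C(\omega^4+p/t^2)a.$$
Summing and using (i), we get, for small $p$,
$$|A'|\le Ct^{p-1},\qquad|A''|\le Ct^{p-2},\qquad-S'\asymp t^{p-2},\qquad|S''|\le Ct^{p-3}.$$
The bounds on $\lambda$ and $\psi$ follow from (3.4).

(iii) Use a coordinate with $1\le k\omega^2\le4$, for which $\omega^2|w_k|^2\ge ck^{p-1}$. For $t\ge k$, the real part of $(\log w_t)'$ is at most $-1/(2k)$, and its imaginary part lies in $[\omega/2,2\omega]$. The first fact gives
$$|1-w_l/w_k|\ge c\min\{1,(l-k)/k\}.$$
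This is at least $c/\sqrt k$ if $l-k\ge\sqrt k/4$. Otherwise the argument of $w_l/w_k$ lies in $[\omega/2,1]$, so $|1-w_l/w_k|\ge\sin(\omega/2)\ge c/\sqrt k$.

(iv) Let $B=(1-4^{-p})^{-1}\asymp1/p$ and $t\in[2m_0,2m_1]$. In $\sum_j\omega_j^{2p}e^{-\nu_jt}$, replacing the exponential by the indicator of $t\omega_j^2\le1$ changes the sum by $O(t^{-p})$. Summing the remaining geometric series gives
$$\sum_j\omega_j^{2p}e^{-\nu_jt}=B(t^{-p}-m_1^{-p})+O(t^{-p}).$$
For $l\ge k$ we have $(l/(k+l))^p=1+O(p)$. Hence (A.1) yields
$$\sum_j|y_k^{(j)}|\,|y_l^{(j)}|=Bk^p\big(1-(l/m_1)^p\big)+O(k^p).$$
The main term decreases with $l$. Subtracting the same formula at $l=k$ proves (iv). ∎

**Proof of Lemma 3.3.** We may assume that the two data are distinct. By Lemmas 3.1 and 3.2, a datum of index $k$ satisfies
$$\|G\|^2+\|K^{-1}e_k\|^2+\varepsilon_k^2\|y_k\|^2\le Cp\,k^{p-2}.\tag{A.3}$$

Suppose first that one datum is the origin and the other has index $k$. Then $D^2\ge ck^{p-1}$, and the second inequality follows from (A.3). For the first, the terms $\psi_k$, $\lambda_kS(k)$ and $\langle e_k,y_k\rangle$ are all $O(\sqrt p\,D^2)$. The only other term that can occur is $-\varepsilon_k\|y_k\|^2\le0$.

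Now let $z,z'$ have indices $k,l$, and put $\mu=\min\{k,l\}$. Apply Lemma 3.2(iii) to $y$ if $k\ne l$, and to $x$ if $k=l$. This gives
$$D^2\ge c\,\mu^{p-1}\max\big\{1/\mu,\ \min\{1,(l-k)^2/\mu^2\}\big\}.\tag{A.4}$$
Together with (A.3), it proves the second inequality and shows that $|\langle e_k,y_l-y_k\rangle|\le C\sqrt p\,D^2$.

Put $\delta y=y_l-y_k$ and
$$T_1=\psi_k-\psi_l+\lambda_k\langle K^2y_k,\delta y\rangle,\qquad T_2=\langle\varepsilon_ky_k+\lambda_kK^2y_k,\delta y\rangle.$$
The left side of the first inequality is either $T_1$ or $T_1+T_2+\langle e_k,\delta y\rangle$. It remains to show that $T_1,T_2\le CpD^2$.

*Case $k/2\le l\le2k$.* By (3.4), $d\psi_t/dt=\frac12\lambda_tS'$ and $\varepsilon_tA'+\lambda_tS'=0$. Therefore
$$T_1=\frac12\int_k^l(\lambda_k-\lambda_t)S'\,dt-\frac{\lambda_k}2\|K\delta y\|^2,$$
$$T_2=\frac12\int_k^l\big[(\varepsilon_k-\varepsilon_t)A'+(\lambda_k-\lambda_t)S'\big]dt-\frac{\lambda_k}2\|K\delta y\|^2-\frac{\varepsilon_k}2\|\delta y\|^2.$$
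By Lemma 3.2(ii), both integrals are $O(p(l-k)^2\mu^{p-3})$. The claim follows from (A.4) and $|\lambda_k|\le Cp$.

*Case $l<k/2$ or $l>2k$.* Here $D^2\ge c\mu^{p-1}$. Thus $\psi_k$, $\psi_l$ and $\lambda_k\langle Ky_k,K\delta y\rangle$ are $O(pD^2)$, and only $\varepsilon_k\langle y_k,\delta y\rangle$ remains. If $l>2k$, it is at most $Cp\,k^{p-1}$ by Lemma 3.2(iv). If $l<k/2$, it is at most $\frac12\varepsilon_k(A(l)-A(k))\le Cp\,l^{p-1}$ by Lemma 3.2(ii). ∎

**Proof of Lemma 3.4.** Take $c_0\le1/6$, so that $\|K\|\le\kappa/6$. Use the norm
$$|z|^2=\tfrac32\|Kx\|^2+\tfrac\kappa2\|y\|^2.$$
At each datum, prescribe the value $\frac12\|Kx\|^2+\frac14\|Ky\|^2+\psi$ and the gradient $(K^2x,\frac12K^2y+G)$. With $(\delta x,\delta y)=z'-z$, the condition of Lemma 2.1 reads
$$\tfrac12\|K\delta x\|^2+\tfrac14\|K\delta y\|^2+\psi'-\psi-\langle G,\delta y\rangle\ \ge\ \tfrac13\|K\delta x\|^2+\tfrac1\kappa\big\|\tfrac12K^2\delta y+G'-G\big\|^2.$$
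The last term is at most $\frac1{12}\|K\delta y\|^2+\frac2\kappa\|G'-G\|^2$. It therefore suffices that
$$\psi-\psi'+\langle G,\delta y\rangle+\tfrac2\kappa\|G'-G\|^2\le\tfrac16D^2.$$
By Lemma 3.3, the left side is at most $C(\sqrt p+p/\kappa)D^2$, so this holds for small $c_0$.

Let $H$ be the interpolant, and define
$$\phi(x,y)=\langle Kx,y\rangle+\|Kx\|^2-\tfrac14\|Ky\|^2-H(x,y).$$
Then $\phi(0)=0$ and (3.6) holds. Since $\frac34\|Kx\|^2-H(x,y)$ is convex in $x$, the function $\phi$ is strictly convex in $x$. Since $H$ is convex, $\phi$ is strictly concave in $y$. Finally, $\nabla H$ is $\kappa/2$-Lipschitz in the Euclidean norm, and the quadratic part of $\phi$ has Hessian norm at most $\|K\|+2\|K\|^2\le\kappa/2$. ∎

**Proof of Theorem 3.1.** For each large $n$, let $\phi_n$ be given by Lemma 3.4. It is strictly convex-concave and $\nabla\phi_n(0)=0$, so $0$ is its only saddle point. Start at $u_0=(x_{m_0},y_{m_0})$. After $N$ iterations the method is at $(x_t,y_t)$ with $t=m_0+N$, provided $t<m_1$. The residual there is at least $\|x_{t+1}-x_t\|$. Lemma 3.2(i) and (A.2) give
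$$\|u_N\|^2\ge cp\Big(\frac t{m_0}\Big)^p\|u_0\|^2,\qquad\|Pu_N\|^2\ge\frac{cp}t\Big(\frac t{m_0}\Big)^p\|u_0\|^2.\tag{A.5}$$

(i) Taking $N=2^{8n-1}$ gives $\|u_N\|\ge c\sqrt p\,2^{pn}\|u_0\|$ in real dimension $4(n+1)$. Choose $n=\lfloor d/4\rfloor-1$.

(ii) Replacing $\phi_n(u)$ by $a^2\phi_n(u/a)$ scales the trajectory by $a$ and preserves the Lipschitz constant. Scale the $n$-th problem so that its starting point has norm $1/n$.

On the Hilbert direct sum of these spaces, set $\phi(u)=\sum_n\phi_n(u^{(n)})$. The series converges because $|\phi_n(u)|\le\frac\kappa2\|u\|^2$. Its sum is convex-concave, has the $\kappa$-Lipschitz gradient $(\nabla\phi_n(u^{(n)}))_n$, and has $0$ as its only saddle point. The starting points form a square-summable sequence, and the iteration acts separately on each block.

For large $N$, choose $n$ with $2^{8n-9}\le N\le2^{8n-1}$. In this block, $t<m_1$, $t\le2N$ and $t/m_0\ge cN^{1/4}$. By (A.5),
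$$\|u_N\|\ge\frac{c\sqrt p\,N^{p/8}}{\log N},\qquad\|Pu_N\|\ge\frac{c\sqrt p\,N^{-1/2+p/8}}{\log N}.$$
This proves (ii) with exponent $p/9$. ∎

**Proof of Lemma 4.1.** The first assertion follows from the Lipschitz continuity of $\nabla\phi$. For the second, write
$$\phi_{i,j}=\phi(x_i,y_j),\qquad (a_k,b_k)=\nabla\phi(x_k,y_k),\qquad(a_k',b_k')=\nabla\phi(x_{k+1},y_k).$$
We have $-X_k-a_k\in\partial f(x_{k+1})$ and $-Y_k+2b_k'-b_k\in\partial g(y_{k+1})$. Monotonicity at two consecutive steps gives
$$\tfrac12\|U_{k+1}\|^2-\tfrac12\|U_k\|^2+\tfrac12\|\Delta U_k\|^2\le-\langle\Delta a_k,X_{k+1}\rangle+\langle2\Delta b_k'-\Delta b_k,Y_{k+1}\rangle.\tag{A.6}$$
Let $\Gamma$ be the sum of the four nonnegative convexity and concavity gaps
$$\begin{aligned}\Gamma_1&=\phi_{k,k}-\phi_{k+1,k}+\langle a_k',X_k\rangle,&\Gamma_2&=\phi_{k+2,k}-\phi_{k+1,k}-\langle a_k',X_{k+1}\rangle,\\ \Gamma_3&=\phi_{k+2,k+1}-\phi_{k+2,k}-\langle b_{k+1}',Y_k\rangle,&\Gamma_4&=\phi_{k+1,k}-\phi_{k+1,k+1}+\langle b_k',Y_k\rangle.\end{aligned}$$
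With $E_k=\phi_{k+1,k}-\phi_{k,k}-\langle a_k,X_k\rangle$, direct summation gives
$$\Gamma=\Delta E_k+\langle\Delta a_k,X_{k+1}\rangle-\langle a_k'-a_k,\Delta X_k\rangle-\langle\Delta b_k',Y_k\rangle.$$
Add this to (A.6), and recall that $W_k=\frac12\|U_k\|^2-E_k-\langle b_k'-b_k,Y_k\rangle$. We obtain
$$\Delta W_k+\tfrac12\|\Delta U_k\|^2+\Gamma\le-\langle a_k'-a_k,\Delta X_k\rangle+\langle b_{k+1}'-2b_k'+b_k,\Delta Y_k\rangle.\tag{A.7}$$
By (2.1) applied to $\Gamma_1,\Gamma_3,\Gamma_4$, each of the vectors
$$a_k'-a_k,\qquad b_{k+1}'-\nabla_y\phi(x_{k+2},y_k),\qquad r_k$$
has squared norm at most $2\kappa\Gamma$.

To bound the last term in (A.7), let $\bar x=2x_{k+1}-x_k$ and
$$\chi(y)=\phi(\bar x,y)-2\phi(x_{k+1},y)+\phi(x_k,y).$$
Convexity in $x$ gives $\chi\ge0$, and $\nabla\chi$ is $4\kappa$-Lipschitz. Hence $\|\nabla\chi\|^2\le8\kappa\chi$.

The nonnegative function $F(x)=D_{\phi(\cdot,y_k)}(x,x_{k+1})$ satisfies $F(x_k)=\Gamma_1$ and $F(x_{k+2})=\Gamma_2$. Since $x_{k+2}-\bar x=\Delta X_k$, the descent lemma and (2.1) give $F(\bar x)\le2\Gamma_2+\kappa\|\Delta X_k\|^2$. Thus
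$$\chi(y_k)=F(\bar x)+F(x_k)\le2\Gamma+\kappa\|\Delta X_k\|^2.$$
Now decompose
$$b_{k+1}'-2b_k'+b_k=\big[b_{k+1}'-\nabla_y\phi(x_{k+2},y_k)\big]+\big[\nabla_y\phi(x_{k+2},y_k)-\nabla_y\phi(\bar x,y_k)\big]+\nabla\chi(y_k).$$
The norm of this vector is at most $6\sqrt{\kappa\Gamma}+4\kappa\|\Delta X_k\|$. So the right side of (A.7) is at most
$$8\sqrt{\kappa\Gamma}\,\|\Delta U_k\|+4\kappa\|\Delta U_k\|^2\le\tfrac12\Gamma+36\kappa\|\Delta U_k\|^2.$$
Since $36\kappa\le\frac14$ and $\Gamma\ge\|r_k\|^2/(2\kappa)$, inequality (4.1) follows. ∎

**Proof of Theorem 4.1.** We have $\frac{1-\kappa}2\|u-u'\|^2\le D_h(u,u')\le\frac{1+\kappa}2\|u-u'\|^2$. Hence (2.3) implies
$$V_{k+1}+\tfrac12W_k+\pi_k\le V_k+3\|r_k\|\sqrt{V_{k+1}},\qquad\sqrt{V_{k+1}}\le\sqrt{V_k}+3\|r_k\|.\tag{A.8}$$
Also $\|r_k\|\le\kappa\|U_k\|$ and $\|U_k\|\le\frac32(\sqrt{V_k}+\sqrt{V_{k+1}})$. These give $V_{k+1}\le2V_k$ and $W_0\le CV_0$. We may assume $V_0>0$.

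Put $\epsilon=72\kappa$. If $W_k>0$, let $s=W_{k+1}/W_k\in[0,1]$. Young's inequality and (4.1) give
$$3\|r_k\|\sqrt{2V_k}\le\tfrac14W_k+18\|r_k\|^2V_k/W_k\le\tfrac14W_k+\epsilon(1-s)V_k.$$
Insert this in (A.8) and multiply by $W_{k+1}^\epsilon$. Since $(1+\epsilon(1-s))s^\epsilon\le1$,
$$V_{k+1}W_{k+1}^\epsilon+\tfrac14W_{k+1}^{1+\epsilon}\le V_kW_k^\epsilon.\tag{A.9}$$
This also holds when $W_k=0$. Summing and using the monotonicity of $W_k$, we get $NW_N^{1+\epsilon}\le CV_0^{1+\epsilon}$. Thus $W_N\le CV_0(N+1)^{-1+\epsilon}$ for all $N\ge0$, and (2.2) gives the residual bound.

Fix $N\ge1$, and let $k_0$ be the first index with $W_{k_0}\le V_0/N$. By (A.9), $V_k\le CV_0N^\epsilon$ for $k<k_0$. The same bound holds at $k_0$, because either $k_0=0$ or $V_{k_0}\le2V_{k_0-1}$. If $N>k_0$, then (A.8), (4.1) and the Cauchy–Schwarz inequality give
$$\sqrt{V_N}\le\sqrt{V_{k_0}}+6\sqrt{\kappa NW_{k_0}}\le C\sqrt{V_0}\,N^{\epsilon/2}.\qquad∎$$

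**Proof of Theorem 4.2.** Translate so that $u^*=0$, and assume $V_0>0$ and $\kappa_0\le1/144$. For $j\ge0$, set $N_j=2^j$, $I_j=\{N_j,\dots,2N_j-1\}$ and
$$\rho_j=\sqrt{N_jW_{N_j}},\qquad R_j=\sqrt{V_0}+\sqrt\kappa\sum_{i=0}^j\rho_i,\qquad\delta_j=\frac{\rho_{j+1}}{R_j}.$$
Then $R_{j+1}=(1+\sqrt\kappa\,\delta_j)R_j$. We will prove that $\sum_j\delta_j\le Cd$.

*Step 1: estimates on one block.* By (4.1), $\sum_{k\in I_j}\|r_k\|\le2\sqrt\kappa\,\rho_j$. Summing (A.8) and (2.2) therefore gives
$$\max_{k\le2N_j}\|u_k\|\le CR_j,\qquad\sum_{k\in I_j}(W_k+\pi_k)\le CR_j^2,\qquad\Big\|\sum_{k\in I_j}v_k\Big\|\le CR_j.\tag{A.10}$$
As $W_k$ is nonincreasing, it follows that $\delta_j\le C$. Also $\rho_0\le C\sqrt{V_0}$. Choose $\kappa_0$ so small that $R_{j+1}\le2^{1/4}R_j$. By (2.2) and Lemma 4.1, both $\|U_k\|$ and $\|v_k\|$ are
$$\le CR_j/\sqrt{N_j}\ \text{ for }k\ge N_j,\qquad\ge c\,\delta_jR_j/\sqrt{N_j}\ \text{ for }k\in I_j.\tag{A.11}$$

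*Step 2: approximate orthogonality.* Let $i<j$, $k\in I_i$ and $N_j\le l\le4N_j$. Monotonicity of $P$ at $u_{k+1}$ and $u_l$ gives
$$\langle v_k,u_l\rangle\le\pi_k+\langle v_{l-1},u_l-u_{k+1}\rangle\le\pi_k+CR_j^2/\sqrt{N_j}.$$
Put $\beta_{ij}=2^{-i/4}+2^{-(j-i)/8}$. Using $|a|=2a_+-a$, (A.10) and $R_j\le2^{(j-i)/4}R_i$, we get
$$\frac1{N_i}\sum_{k\in I_i}|\langle v_k,u_l\rangle|\le C\Big(\frac{R_iR_j}{N_i}+\frac{R_j^2}{\sqrt{N_j}}\Big)\le C\beta_{ij}^2\frac{R_iR_j}{\sqrt{N_i}}.\tag{A.12}$$

Choose $k_j\in I_j$ uniformly and independently for each $j$. By (4.1), $\|U_{l+s}-U_l\|^2\le4s(W_l-W_{l+s})$. Moreover, $\sum_{l\in I_j}(W_l-W_{l+s})\le sW_{N_j}$. Hence
$$\mathbb E\|U_{k_j+s}-U_{k_j}\|\le CsR_j/N_j.$$
For an integer $1\le t\le2N_j$, write
$$U_l=\frac{u_{l+t}-u_l}t-\frac1t\sum_{s=0}^{t-1}(U_{l+s}-U_l).$$
Use (A.12) for the first term and (A.11) for the second, and take $t=\lfloor\beta_{ij}\sqrt{N_j}\rfloor$. This gives
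$$\mathbb E|\langle v_{k_i},U_{k_j}\rangle|\le C\frac{R_iR_j}{\sqrt{N_i}}\Big(\frac{\beta_{ij}^2}t+\frac t{N_j}\Big)\le C\beta_{ij}\frac{R_iR_j}{\sqrt{N_iN_j}}.\tag{A.13}$$

*Step 3: counting blocks.* We use a determinant argument familiar from linear bandits [12]. Fix $\delta\in(0,1]$. For $j$ with $\delta_j\ge\delta$, let $e_j$ and $e_j'$ be the unit vectors along $v_{k_j}$ and $U_{k_j}$. By (2.2), (A.11) and (A.13),
$$|\langle e_j,e_j'\rangle|\ge\tfrac12,\qquad\mathbb E|\langle e_i,e_j'\rangle|\le C\beta_{ij}/\delta^2\quad(i<j).$$
Let $\mathcal J$ be a set of $n$ such indices, all at least $m$ and pairwise at least $m$ apart, where $m=\lceil C_1\log(2/\delta)\rceil$. For each $j\in\mathcal J$ we have $\sum_{i\in\mathcal J,\,i<j}\beta_{ij}\le C2^{-m/8}$. If the absolute constant $C_1$ is large enough, some realization therefore satisfies
$$\sum_{i,j\in\mathcal J,\ i<j}\langle e_i,e_j'\rangle^2\le n.$$

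Put $\Lambda_j=I+\sum_{i\in\mathcal J,\,i<j}e_ie_i^T$. At least $n/2$ indices $j\in\mathcal J$ satisfy $\langle\Lambda_je_j',e_j'\rangle\le3$. For these, the Cauchy–Schwarz inequality gives $\langle\Lambda_j^{-1}e_j,e_j\rangle\ge1/12$. The rank-one determinant formula and the arithmetic-geometric mean inequality yield
$$(13/12)^{n/2}\le\det\Big(I+\sum_{j\in\mathcal J}e_je_j^T\Big)\le(1+n/d)^d\le e^{\sqrt{nd}}.$$
Thus $n\le Cd$. Splitting the indices into residue classes modulo $m$, we obtain
$$\#\{j:\delta_j\ge\delta\}\le Cd\log(2/\delta).$$
Since $\delta_j\le C$, integration over $\delta$ gives $\sum_j\delta_j\le Cd$.

*Step 4: convergence.* It follows that $R_j\le C\sqrt{V_0}\,e^{C\sqrt\kappa d}$ for all $j$. This proves the stated bound and shows that $\sum_k\|r_k\|<\infty$. Since $v_k\to0$ by Theorem 4.1, the bounded sequence $(u_k)$ has a cluster point $\bar u\in\operatorname{zer}P$. Apply the second inequality of (A.8) with $u^*=\bar u$. Then $V_k\to0$ along a subsequence, and the increases of $\sqrt{V_k}$ are summable. Hence $u_k\to\bar u$. ∎

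**Proof of Theorem 5.1.** In this proof, constants may depend on $J$ and $q$. Scale the variables so that $\tau=1$ and $\sigma(1-q^J)=1$. Choose $\kappa\le1$ small enough that undoing the scaling gives an $L$-Lipschitz gradient. Define
$$\varsigma_i(\omega)=(1-q)\sigma\sum_{s=0}^{i-1}\big(q-2(1-q)\sigma\omega^2\big)^s=\sigma(1-q^i)+O(\omega^2).$$
Use the trajectory of Section 3 with $\varsigma=\varsigma_J(\omega)$. Put $Y_k=y_{k+1}-y_k$ and $\Theta_i=\varsigma_i(K)\varsigma_J(K)^{-1}$, and add the data
$$\big((x_{k+1},\,y_k+\Theta_iY_k),\ \lambda_kK^2y_k,\ \psi_k\big),\qquad1\le i<J.$$
If (3.6) holds for the enlarged family, induction in (5.1) gives
$$y^i=y_k+\varsigma_i(K)\big[K(2x_{k+1}-x_k)-K^2y_k+F_k\big]=y_k+\Theta_iY_k.$$
The method then follows the prescribed trajectory. So it suffices to extend Lemma 3.3, after which the proofs of Lemma 3.4 and Theorem 3.1(ii) apply unchanged.

Suppose that one datum is the origin and the other has index $k$. By (A.2), we still have $D^2\ge ck^{p-1}$. The only new term is $\langle G,\Theta_iY_k\rangle=O(\sqrt p\,k^{p-1})$, so both inequalities persist.

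Now take distinct data of indices $k,l$, with $\mu=\min\{k,l\}$. Then $D^2\ge c\mu^{p-2}$. If the primal components differ, this follows from Lemma 3.2(iii). If they agree, the dual components differ by $(\Theta_i-\Theta_{i'})Y_\mu$ with distinct $i,i'\in\{0,\dots,J\}$. The entries of $\Theta_i-\Theta_{i'}$ are bounded away from zero, so (A.2) and Lemma 3.2(i) give the claim. The second inequality of Lemma 3.3 now follows from (A.3).

Replace each added point of index $m$ by $(x_{m+1},y_m)$, and let $\hat D$ be the resulting value of $D$. Since $\|KY_m\|^2\le Cm^{p-2}$, we have $\hat D\le CD$. Lemma 3.3 applies to the replaced pair. The left side of its first inequality changes by at most two terms $\langle G,\Theta_iY_m\rangle$, where $m\in\{k,l\}$ and $G$ has index $k$.

We bound the three constituents of $G$ separately. Writing $y_k=(y_k-y_m)+y_m$ and using (A.2) and (A.3), we get
$$\begin{aligned}|\langle e_k,\Theta_iY_m\rangle|&\le C\|K^{-1}e_k\|\,\|KY_m\|\le C\sqrt p\,D^2,\\ |\lambda_k\langle K^2y_k,\Theta_iY_m\rangle|&\le Cp\big(\hat D\|KY_m\|+m^{p-2}\big)\le Cp\,D^2,\\ |\varepsilon_k\langle y_k,\Theta_iY_m\rangle|&\le C\varepsilon_k\big(\hat D\|y_m\|+m^{p-1}\big).\end{aligned}$$
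If $m\le2k$, the last bound is at most $C\sqrt p\,D^2$. If $m>2k$, then $D^2\ge c\hat D^2\ge ck^{p-1}$, and we use instead
$$|\varepsilon_k\langle y_k,\Theta_iY_m\rangle|\le C\varepsilon_k\|y_k\|\,\|Y_m\|\le C\sqrt p\,k^{p-1}.$$
This extends Lemma 3.3 and completes the proof. ∎
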